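\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}

\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}

\title{Exposure, Welfare and the Correlation Gap in the\\ Simultaneous Multiple-Round Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A bidder in the simultaneous multiple-round auction (SMRA) cannot take back a standing high bid, so
she may end up paying for a useless part of the set she wanted. This exposure problem is known to be
manageable for gross substitutes, submodular and near-submodular valuations. We ask for which
valuations it is manageable at all.

Call a strategy $\kappa$-competitive if, whatever the other bidders do, it ends with utility at least
$v(T)/\kappa-p(T)$ for every set $T$, up to the bid increments, where $p$ is the final price vector.
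Such strategies are individually rational, and if everyone uses one then the welfare ratio is at most
$\kappa$, again up to the increments. We prove that, for \emph{every} subadditive valuation on $m$
items, the best possible $\kappa$ lies between $\Omega(\gamma/\log m)$ and $O(\gamma\log^4 m)$, where
$\gamma$ is the \emph{correlation gap} of that valuation. The upper bound is achieved by a
deterministic secure strategy. The lower bound needs only truthful rivals who each want one item.
As a consequence, the SMRA has polylogarithmic welfare guarantees with exact individual rationality
for natural valuations that are polynomially far from being near-submodular.

For arbitrary monotone valuations, we show that $\kappa=m^{o(1)}$ is achievable if and only if both the
correlation gap and the distance to subadditivity are $m^{o(1)}$. Our results concern the SMRA
without activity rules. We do not claim that the strategies are computationally efficient or that
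they form an equilibrium.

\vspace{5pt}
\noindent{\bf Keywords:} ascending auctions, SMRA, exposure problem, secure bidding, correlation gap.
\end{abstract}

\section{Introduction}

The simultaneous multiple-round auction (SMRA) has been used to sell spectrum since 1994. Each item
has its own ascending price, and the highest bid on an item stands until it is beaten. Standing high
bids ensure that every item with a positive price is sold. They also create the \emph{exposure
problem}: a bidder who is outbid on part of a set remains committed to the rest.

The known guarantees all rest on a form of decreasing marginal values. With gross substitutes,
truthful bidding is safe and leads to a Walrasian equilibrium as the increment
vanishes~\cite{KC82,Mil00}. This class is a maximal domain for the existence of such
equilibria~\cite{GS99,Mil00}. With submodular valuations, half of the optimal welfare is
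obtained~\cite{FKL12}. The work closest to ours is that of Bousquet, Cai and Vetta~\cite{BCV15}. They
call a bid \emph{secure} if every subset of the items that the bidder holds or bids for is worth at
least its price, and they show that secure bidding is essentially the only way to rule out a loss.
They then prove that profit-maximizing secure bids give a welfare ratio of $1+\alpha$ for
\emph{$\alpha$-near-submodular} valuations. These are the valuations in which the marginal value of an
item grows by a factor of at most $\alpha$ when other items are added.

Near-submodularity is a sufficient condition, but it is a restrictive one. Take a bidder who can use only one
licence in each region and one in each band. Her value is the size of a maximum matching, and
$\alpha$ is infinite. On the other hand, the absence of complementarities is not sufficient: a bidder
with several alternative business plans can be left with a fragment of each. In this respect the SMRA
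differs from sealed-bid item auctions, where subadditivity alone gives constant or logarithmic
guarantees for equilibria~\cite{FFGL13} and for suitable dynamics in which bids can be
revised~\cite{DK17}. (Risk-free profits against a budgeted opponent in sequential and sealed-bid
auctions are studied in~\cite{NRV21}.) So which property of a valuation decides whether its owner can
bid both safely and effectively in the SMRA?

\subsection{Our Results}

For subadditive valuations the answer, up to polylogarithmic factors, is the correlation gap.

Let $\Omega$ be a set of $m\ge2$ items and put $L=1+\lceil\log_2 m\rceil$. Valuations are monotone and
satisfy $v(\emptyset)=0$. A valuation is \emph{subadditive} if $v(A\cup B)\le v(A)+v(B)$ for all
$A,B$. Let $\epsilon$ be the bid increment. For $\kappa\ge1$, a deterministic strategy is
\emph{$\kappa$-competitive} for $v$ if in every terminating run, whatever the other bidders do and
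however ties are broken, the bidder's final set $S$ and the final prices $p$ satisfy
\begin{equation}\label{eq:comp}
v(S)-p(S)\ \ge\ \frac{v(T)}{\kappa}-p(T)-\epsilon|T|\qquad\forall\, T\subseteq\Omega .
\end{equation}
This is the approximate no-envy benchmark of Daskalakis and Syrgkanis~\cite{DS16}, imposed on a single
run. The case $T=\emptyset$ is individual rationality. If standing bids could be dropped for free,
every bidder could achieve $\kappa=1$. We therefore define the \emph{exposure ratio} $\kappa(v)$ to be
the infimum of those $\kappa$ for which a $\kappa$-competitive strategy exists for every $\epsilon>0$.

For $x\in[0,1]^\Omega$, let $R(x)$ contain each item $j$ independently with probability $x_j$. Let
$v^+(x)$ be the maximum of $\E\, v(T)$ over all random sets $T$ with $\Pr[j\in T]\le x_j$ for every $j$.
The \emph{correlation gap}~\cite{ADSY12} of a non-zero valuation is
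\[
\gamma(v)=\sup_{x\,:\,v^+(x)>0}\ \frac{v^+(x)}{\E\, v(R(x))} .
\]
This parameter plays a central role in posted pricing~\cite{Yan11}, contention
resolution~\cite{CVZ14,FSZ16} and Bayesian selection~\cite{CCD25}. In each of those settings,
independent randomness is part of the problem. The definition of $\kappa(v)$ involves no probability,
and it allows the rivals to take away any item at any time. Nevertheless, we prove the following in
Section~\ref{sec:upper}. Here $\omega(\mathcal S)=\sum_i v_i(S_i)$ is the welfare of an allocation
$\mathcal S$.

\begin{theorem}\label{thm:upper}
For every subadditive valuation $v$ and every $\epsilon>0$, there is a deterministic secure strategy that is
$O(\gamma(v)\log^4m)$-competitive. If all bidders are subadditive and use these strategies, then\\
(i) The SMRA terminates and is individually rational in every round.\\
(ii) Its output $\mathcal S$ satisfies, for every allocation $\mathcal S^*$,
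\begin{equation}\label{eq:welfare}
\omega(\mathcal S)\ \ge\ \sum_i\frac{v_i(S_i^*)}{\kappa_i}-\epsilon m ,
\end{equation}
where $\kappa_i=O(\gamma(v_i)\log^4m)$.
\end{theorem}

The strategy looks only at the bidder's own valuation, her provisional sets and the prices. The theorem
gives, for example, a welfare ratio of $O(k\log^4m)$ when each bidder maximizes a monotone submodular
function of her items subject to $k$ matroid constraints. Already for matchings, the bound obtainable
from~\cite{BCV15} is $\Omega(m^{1/4})$, even if the bidder may replace her valuation by the best
near-submodular approximation; see Section~\ref{sec:good}.

The converse holds for each individual valuation, not merely in the worst case over a class. A
truthful bidder who wants a single item is $1$-competitive, and so she enters~\eqref{eq:welfare} with
$\kappa_i=1$. Rivals of this kind are all that the converse needs.

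\begin{theorem}\label{thm:lower}
Let $v$ be subadditive and let $1\le\kappa<\gamma(v)/(3L)$. For all sufficiently small $\epsilon$,\\
(i) No strategy is $\kappa$-competitive for $v$.\\
(ii) For every deterministic strategy of a bidder with valuation $v$, there are truthful single-item
rivals and a run in which~\eqref{eq:welfare} fails, with the factor $\kappa$ for this bidder and the
factor $1$ for the rivals.
\end{theorem}

Thus $\gamma(v)/(3L)\le\kappa(v)\le O(\gamma(v)\log^4m)$ for every subadditive $v$. Part (ii) is a
converse to the bidder-by-bidder guarantee~\eqref{eq:welfare}. It does not bound the welfare that
bidders can reach by coordinating with each other. We also show that a polylogarithmic loss in
Theorem~\ref{thm:upper} is unavoidable: there are subadditive valuations with $\gamma(v)\le8$ and
$\kappa(v)=\Omega(\sqrt{\log m/\log\log m})$. Both results are proved in Section~\ref{sec:tight}.

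Finally, in Section~\ref{sec:general} we allow complementarities. Let $\beta(v)$ be the least $\beta$
for which some subadditive valuation $w$ satisfies $w\le v\le\beta w$.

\begin{theorem}\label{thm:general}
Let $v$ be any non-zero monotone valuation, with $\kappa=\kappa(v)$, $\gamma=\gamma(v)$ and
$\beta=\beta(v)$.\\
(i) If $\beta$ is finite then $\gamma/(3L\beta^2)\le\kappa\le O(\beta^2\gamma\log^4m)$.\\
(ii) If $\kappa$ is finite then $\beta\le9\kappa^2\exp\big(\sqrt{2\ln m\cdot\ln(3\kappa)}\big)$.\\
Hence a family of valuations has $\kappa=m^{o(1)}$ if and only if it has $\gamma=m^{o(1)}$ and
$\beta=m^{o(1)}$.
\end{theorem}

Most of the work is in Theorem~\ref{thm:upper}. The rivals may reject almost everything that the
bidder tries, and leave her with a carefully chosen set of many items and little value. We first show
that, when the correlation gap is small, all sets of little value lie in a small family of
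\emph{containers}. She must then avoid holding too many items in any one container, no matter how
often she is outbid. A dimension argument shows that she can.

\section{The Auction and the Exposure Ratio}\label{sec:model}

We use the model of~\cite{BCV15}. For a non-negative vector $x$ we write $x(A)=\sum_{j\in A}x_j$ and
$|x|=x(\Omega)$. We abbreviate $v(\{j\})$ to $v(j)$.

\vspace{5pt}
\noindent\underline{The SMRA mechanism}: Prices start at zero and nobody holds any item. In each round,
every bidder bids for a set of items that she does not hold, offering $p_j+\epsilon$ for item $j$. Each
item that receives a bid rises in price by $\epsilon$ and passes to one of the bidders who just bid for
it. The other items keep their prices and holders. The auction stops in the first round with no bids,
and each bidder then buys the set she holds.
\vspace{5pt}

A bid is secure if every subset $Q$ of the items held or bid for costs at most $v(Q)$, where the new
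items are counted at their incremented prices. Note that the price of an item does not change while one
bidder holds it.

\begin{lemma}\label{lem:welfare}
If each bidder $i$ uses a $\kappa_i$-competitive strategy, then every terminating run
satisfies~\eqref{eq:welfare}.
\end{lemma}
\begin{proof}
Add the inequalities~\eqref{eq:comp} with $T=S_i^*$. All items with positive prices are sold, so
$\sum_ip(S_i)=p(\Omega)\ge\sum_ip(S_i^*)$. \qed
\end{proof}

The next lemma is the necessity of secure bidding from~\cite{BCV15}, in the form that we need. Observe
that two rivals can \emph{push} an item to any target price. In every round, whoever of them does not
hold the item bids for it, until its price is at least the target.

\begin{lemma}\label{lem:necessary}
Suppose a bidder uses a $\kappa$-competitive strategy and holds $S$ at the start of some round. Then
$p(Q)\le v(Q)$ for every $Q\subseteq S$.
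\end{lemma}
\begin{proof}
Suppose $p(Q)>v(Q)$. From this round on, let the rivals push every item outside $Q$ above $v(\Omega)$
and then stop bidding. The auction terminates. The bidder wins either $Q$ or a set that costs more than
$v(\Omega)$. This contradicts~\eqref{eq:comp} for $T=\emptyset$. \qed
\end{proof}

\subsection{A Bad Example}

Split $m=k^2$ items into groups $G_1,\dots,G_k$ of size $k$, and let $v(S)=\max_l|S\cap G_l|$. This
valuation is subadditive. Suppose that all items have the same small price. Whenever the bidder goes
for a group, the rivals leave her one item of it and make the others expensive. She must either go on
collecting items whose joint value is $1$, or stop while a whole group is still cheap.

This is also the standard example of a large correlation gap~\cite{ADSY12}. With $x_j=1/k$ for all $j$,
we have $v^+(x)=k$ and $\E\, v(R(x))=O(\log k)$. So Theorem~\ref{thm:lower} gives
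$\kappa(v)=\Omega(\sqrt m/\log^2m)$.

\subsection{Valuations with a Small Correlation Gap}\label{sec:good}

Let $f$ be a submodular valuation and let $\mathcal K$ be a downward-closed family. Consider the
subadditive valuation $v(S)=\max\{f(T):T\subseteq S,\ T\in\mathcal K\}$. Take a random set attaining
$v^+(x)$ and replace it by its best subset in $\mathcal K$. The new marginals $y\le x$ lie in the convex
hull of $\mathcal K$, and
\[
v^+(x)\ \le\ f^+(y)\ \le\ \tfrac{e}{e-1}\,\E f(R(y))
\]
by the correlation gap of submodular functions~\cite{CCPV07,ADSY12}. Now let $\mathcal K$ be an
intersection of $k$ matroids, or be defined by a $k$-column-sparse packing program. Chekuri, Vondr\'ak
and Zenklusen~\cite{CVZ14} show that $R(y)$ then has a subset in $\mathcal K$ of expected value
$\Omega(1/k)\cdot\E f(R(y))$. Hence $\gamma(v)=O(k)$.

These valuations are out of reach of near-submodularity. A bidder could bid according to an
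$\alpha$-near-submodular $f$ with $f\le v\le bf$, and then~\cite{BCV15} would give the ratio
$(1+\alpha)b$. The following averaging argument, in the style of~\cite{IMM08}, shows that this ratio is
polynomial.

\begin{proposition}
Let the items be the edges of $K_{d^2,\,d^2+d}$ and let $v(S)$ be the size of a maximum matching in $S$.
Then $\gamma(v)=O(1)$, but every $\alpha$-near-submodular $f$ with $f\le v\le bf$ has
$(1+\alpha)b\ge d=\Omega(m^{1/4})$.
\end{proposition}
\begin{proof}
Bipartite matchings form an intersection of two matroids, so $\gamma(v)=O(1)$. Let the left vertices be
$1,\dots,d^2$. List the right vertices in a random order $c_1,c_2,\dots$ and choose $k$ uniformly from
$\{0,\dots,d-1\}$. Let $A_u$ be the set of edges from $u$ to $c_1,\dots,c_k$, and let $A=\bigcup_uA_u$.

A star has $f$-value at most $1$. So the marginal value of the edge $uc_{k+1}$ given $A_u$ has
expectation at most $1/d$. By symmetry, the same holds for the edge $uc_{d+u}$. The edges $uc_{d+u}$
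form a matching $M$ of size $d^2$. Near-submodularity now gives
\[
d^2/b\ \le\ \E f(A\cup M)\ \le\ \E f(A)+\alpha d^2/d\ \le\ (1+\alpha)d ,
\]
as required. \qed
\end{proof}

\section{Three Tools for Subadditive Valuations}\label{sec:tools}

In this section and the next, $v$ is subadditive and $\gamma=\gamma(v)\ge1$. Call a set $T$
\emph{$\delta$-secure} if $v(Q)\ge\delta|Q|$ for all $Q\subseteq T$. These sets form a downward-closed
family. Let $r_\delta(U)$ be the largest size of a $\delta$-secure subset of $U$. Then $r_\delta$ is
monotone and subadditive, and $\delta\, r_\delta(U)\le v(U)$. A \emph{level} is a number $\delta=2^k$ with
$k\in\mathbb Z$. A standard argument with uniform prices~\cite{Dob07,BBM08} lets us treat the levels
separately.

\begin{lemma}\label{lem:levels}
Every set $T$ satisfies $v(T)\le2\sum_\delta\delta\, r_\delta(T)$, where the sum is over all levels.
\end{lemma}
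\begin{proof}
Fix a level $\delta_0$ and let $\delta_k=2^k\delta_0$. Put $T_{-1}=T$, and for $k\ge0$ let $T_k$
maximize $v(Q)-\delta_k|Q|$ over $Q\subseteq T_{k-1}$. For $Q\subseteq T_k$ we have
$v(Q)\ge v(T_k)-v(T_k\setminus Q)\ge\delta_k|Q|$. So $T_k$ is $\delta_k$-secure, and it is empty for
large $k$. By optimality, $v(T)-v(T_0)\le\delta_0m$ and
$v(T_k)-v(T_{k+1})\le\delta_{k+1}|T_k|\le2\delta_kr_{\delta_k}(T)$. Add these inequalities and let
$\delta_0\to0$. \qed
\end{proof}

\subsection{Spreading over the Cheap Items}

The set of cheap items shrinks as the auction proceeds. We want a fractional plan that seldom has to
be recomputed. We obtain one by maximizing entropy, as in algorithms for decremental
matching~\cite{JJST22,CST25}.

Let $\mathcal J$ be a non-empty downward-closed family. Let $P(U)$ be the convex hull of the indicator
vectors of its members contained in $U$, and let $r(U)$ be the largest size of such a member. The
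polytope $P(U)$ is downward-closed, and $x(C)\le r(C)$ for all $x\in P(U)$ and $C\subseteq\Omega$. Let
$x^U$ be the maximizer over $P(U)$ of the strictly concave function
\[
H(x)=\sum_jx_j(L-\ln x_j),\qquad\text{where }0\ln0=0 .
\]

\begin{lemma}\label{lem:spread}
(i) We have $r(U)/2\le|x^U|\le r(U)$.\\
(ii) Let $U_1\supseteq\dots\supseteq U_k$ satisfy $r(U_k)\ge1$, and $x^{U_l}(U_{l+1})<|x^{U_l}|/2$ for all
$l<k$. Then $k\le9L^2$. If moreover $r(U_1)=r(U_k)$, then $k\le7L$.
\end{lemma}
\begin{proof}
We may assume that $r=r(U)\ge1$. By concavity, $H(x)\le h(|x|)$, where $h(s)=s(L+\ln(m/s))$ is strictly
increasing on $[0,m]$. Since $L\ge\ln(2m)$, we have $h(r/2)\le Lr$ and $h(r)\le2Lr$. The indicator
vector of a largest member has $H$-value $Lr$. This proves (i), and it also shows that
\begin{equation}\label{eq:H}
L\,r(U)\ \le\ H(x^U)\ \le\ 2L\,r(U).
\end{equation}

Now let $x=x^{U_l}$ and $x'=x^{U_{l+1}}$, so that $x'\in P(U_l)$. The derivative of $-s\ln s$ at $0$ is
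$+\infty$, so the optimality of $x$ gives $\supp\,x'\subseteq\supp\,x$. Restricted to $\supp\,x$,
optimality also gives $\nabla H(x)\cdot(x'-x)\le0$. Therefore
\[
H(x)-H(x')\ \ge\ \sum_{j\in\supp\,x}\Big(x'_j\ln\frac{x'_j}{x_j}-x'_j+x_j\Big)\ \ge\ x(U_l\setminus U_{l+1}).
\]
The second inequality holds because every term is non-negative, and a term with $x'_j=0$ equals $x_j$.
The right-hand side exceeds $|x|/2\ge r(U_l)/4\ge H(x)/(8L)$. So $H$ shrinks by a factor $1-1/(8L)$ at
each step, and~\eqref{eq:H} gives $k\le1+8L\ln\big(2r(U_1)/r(U_k)\big)$. Both bounds follow. \qed
\end{proof}

\subsection{Containers for Sets of Low Value}

In this subsection we scale $v$ so that $\delta=1$. Scaling does not change $\gamma$. The next lemma is
the only place where the upper bound uses the correlation gap.

\begin{lemma}\label{lem:blocked}
Let $y$ be a convex combination of indicator vectors of $1$-secure sets, with $|y|>2\gamma Lt$ for some
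$t>0$. Let $\mathcal B$ be a non-empty downward-closed family of subsets of $D=\supp\,y$, all of value at
most $t$. Let $\mu$ be the distribution on $\mathcal B$ with $\mu(B)$ proportional to $\prod_{j\in B}y_j$.
Then some $j\in D$ satisfies
\[
\Pr_{B\sim\mu}\big[B\cup\{j\}\in\mathcal B\big]<\tfrac12 .
\]
\end{lemma}
\begin{proof}
Suppose not. Put $K=L-1$ and $\hat y_j=y_j/(1+y_j)$. We will couple $R(\hat y)$ with $K$ independent
samples from $\mu$ that cover almost all of it.

Consider the following Markov chain on tuples $(R,B_1,\dots,B_K)$ with $R\subseteq D$ and
$B_k\in\mathcal B$. Choose $j\in D$ uniformly and delete it from all $K+1$ sets. Call $k$ \emph{open} if
$B_k\cup\{j\}\in\mathcal B$. For each open $k$, toss an independent coin of bias $\hat y_j$ and, on heads,
add $j$ to $B_k$. Add $j$ to $R$ if the coin of the first open index is heads. If no index is open, use
a fresh coin of bias $\hat y_j$ for $R$.

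On its own, $(B_1,\dots,B_K)$ is a Markov chain. It is irreducible because $\mathcal B$ is
downward-closed. It preserves $\mu^K$ because each step resamples one coordinate of each $B_k$ from its
conditional law. On its own, $R$ is also an irreducible Markov chain, and its stationary law is that
of $R(\hat y)$. Take any stationary law of the joint chain. Its two marginals must be these two laws.

Let $E_j$ be the event that $j\in R\setminus\bigcup_kB_k$. Only a step that chooses $j$ can affect $E_j$.
By stationarity, $\Pr[E_j]$ therefore equals the probability of $E_j$ just after such a step. This
requires that no index was open, so $\Pr[E_j]\le2^{-K}\le1/m$. Our assumption also implies that
$\{j\}\in\mathcal B$, and hence $v(j)\le t$, for every $j\in D$. By subadditivity,
\[
\E\, v(R(\hat y))\ \le\ \sum_{k=1}^K\E\, v(B_k)+\sum_{j\in D}\Pr[E_j]\,v(j)\ \le\ (K+1)t\ =\ Lt .
\]
On the other hand $\hat y\le y$, so $\hat y$ is also a convex combination of $1$-secure sets. Thus
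$v^+(\hat y)\ge|\hat y|\ge|y|/2>\gamma Lt$. This contradicts the definition of $\gamma$. \qed
\end{proof}

To build containers we query items that are unlikely under $\mu$. This way of using the hard-core model
is due to Campos and Samotij~\cite[Theorem~B]{CS24}. Lemma~\ref{lem:blocked} is what connects it to the
correlation gap, with a loss that is linear in $\gamma$.

\begin{lemma}\label{lem:containers}
For every integer $t\ge1$ there is a family $\mathcal C_t$ of subsets of $\Omega$ such that\\
(i) Every set $Q$ with $v(Q)\le t$ is contained in a member of $\mathcal C_t$.\\
(ii) Every $C\in\mathcal C_t$ has $r_1(C)\le9\gamma Lt$.\\
(iii) $\log_2|\mathcal C_t|\le99\gamma L^3t$.
\end{lemma}
\begin{proof}
Let $W=\lfloor8\gamma Lt\rfloor+1\le9\gamma Lt$, and let $\mathcal J$ consist of the $1$-secure sets of size
at most $W$. Fix an order on the items. Given $Q$ with $v(Q)\le t$, start with $F=\emptyset$ and
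$U=\Omega$. As long as $r_1(U)\ge W$, perform a \emph{stage}. A stage fixes $x=x^U$, defined with respect
to $\mathcal J$, and repeats the following step while $x(U)\ge|x|/2$.
\begin{quote}
Let $y$ be the restriction of $x$ to the current set $U$, and let
$\mathcal B=\{B\subseteq\supp\,y: v(F\cup B)\le t\}$. Let $j$ be the first item that satisfies the conclusion
of Lemma~\ref{lem:blocked}. Delete $j$ from $U$. If $j\in Q$, add $j$ to $F$.
\end{quote}
At the end, output $F\cup U$. Let $\mathcal C_t$ be the family of all possible outputs.

We always have $F\subseteq Q\subseteq F\cup U$. In particular $\emptyset\in\mathcal B$. Also
$|y|\ge|x|/2\ge W/4>2\gamma Lt$, so Lemma~\ref{lem:blocked} applies at every step. Each step shrinks $U$, so
the procedure stops, and (i) holds. For (ii), at the end we have
\[
r_1(F\cup U)\ \le\ v(F)+r_1(U)\ \le\ t+W-1\ \le\ 9\gamma Lt .
\]

It remains to count the outputs. At the start of every stage, the largest member of $\mathcal J$ inside $U$
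has size exactly $W$. By Lemma~\ref{lem:spread} there are at most $7L$ stages. Within a stage, consider
\[
Z=\sum_{B\in\mathcal B}\ \prod_{j\in B}y_j .
\]
Initially $Z\le e^{|x|}\le e^W$, and we always have $Z\ge1$. No step increases $Z$. If a step adds $j$ to
$F$, then only sets $B$ with $B\cup\{j\}\in\mathcal B$ can remain in the sum, so $Z$ is at least halved.
Hence a stage adds at most $W/\ln2$ items to $F$, and in the end $|F|\le11LW$.

The final set $F$ determines the output, since running the procedure on $F$ in place of $Q$ gives the
same answer at every step. So $|\mathcal C_t|\le(m+1)^{11LW}\le2^{11L^2W}$, which gives (iii). \qed
\end{proof}

\subsection{Replacing Lost Items}

A random sample of about $|x|$ items drawn according to $x$ meets each container lightly. But sampling
replacements is not safe, since the rivals decide which samples the bidder keeps. We need a family of
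safe tuples in which any entry can be replaced, again and again, without leaving the family.

We construct one by linear algebra. The idea of using a polynomial that vanishes on all the bad tuples
comes from the lower bound of Balister, Bollob\'as, Lee and Narayanan for line
percolation~\cite[Theorem~2.3]{BBLN18}. For a tuple $z$ of items, possibly with repetitions, let $n_z(C)$ be
the number of its entries that lie in $C$.

\begin{lemma}\label{lem:replace}
Let $x\in[0,1]^\Omega$ have $|x|\ge\frac12$, and put $g=\lceil|x|\rceil$. Take a finite list of sets
$C\subseteq\Omega$ with weights $a_C\ge0$. There is a non-empty family $\mathcal F\subseteq(\supp\,x)^g$ such
that, for every $z\in\mathcal F$,\\
(i) $\sum_Ca_C2^{n_z(C)}\le\sum_Ca_Ce^{8x(C)}$.\\
(ii) For every position $i$ and every set $U$ with $x(U)\ge|x|/2$, the entry $z_i$ can be replaced by an
item of $U$ so that the resulting tuple is in $\mathcal F$.
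\end{lemma}
\begin{proof}
Give item $j$ a supply of $\lfloor4mx_j/|x|\rfloor$ \emph{tokens}, where the tokens are distinct real
numbers. A set $C$ owns $\tau(C)\le4m\,x(C)/|x|$ tokens. A set $U$ with $x(U)\ge|x|/2$ owns at least
$2m-m=m$ tokens. For a token $s$, let $\phi(s)=(1,s,\dots,s^{m-1})$. Any $m$ of these vectors form a basis
of $\mathbb R^m$. For a tuple $\sigma$ of $g$ tokens, let
\[
\Phi(\sigma)=\phi(\sigma_1)\otimes\dots\otimes\phi(\sigma_g).
\]
These tensors span the space $X=(\mathbb R^m)^{\otimes g}$, which has dimension $m^g$. Let $z(\sigma)$ be the
tuple of owners of the tokens in $\sigma$. Call $\sigma$ \emph{bad} if $z(\sigma)$ violates (i).

We claim that the tensors of the bad tuples do not span $X$. Suppose they do. Choose $m^g$ bad tuples
whose tensors form a basis, and let $\sigma$ be uniformly distributed over these tuples. Fix a set $I$ of
positions and a token for each of them. The tuples that agree with this choice have their tensors in a
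subspace of dimension $m^{g-|I|}$. So $\sigma$ agrees with the choice with probability at most $m^{-|I|}$.
Consequently,
\begin{eqnarray*}
\E\,2^{n_{z(\sigma)}(C)}&=&\sum_{I\subseteq\{1,\dots,g\}}\Pr\big[z(\sigma)_i\in C\ \ \forall i\in I\big]\\
&\le&\big(1+\tau(C)/m\big)^g\\
&\le&e^{8x(C)} .
\end{eqnarray*}
The last inequality uses $g\le2|x|$. So (i) holds in expectation for $z(\sigma)$, although $\sigma$ is
always bad. This contradiction proves the claim.

Hence some non-zero linear functional $\psi$ on $X$ vanishes on the tensors of all the bad tuples. Let
\[
\mathcal F=\{z(\sigma):\psi(\Phi(\sigma))\ne0\}.
\]
This family is non-empty and satisfies (i). For (ii), take $\sigma$ with $\psi(\Phi(\sigma))\neq0$ and fix
every tensor factor except the $i$th. Then $\psi$ becomes a non-zero linear functional on $\mathbb R^m$. It
cannot vanish at $\phi(s)$ for all the tokens $s$ owned by $U$. \qed
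\end{proof}

\section{Guarantees under Secure Bidding}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. We describe the strategy, then show that it is secure, and then
show that it is competitive. Put
\[
\Lambda=5000\,\gamma L^4 .
\]

\subsection{The Strategy}

The bidder runs one process for each level $\delta$. This process offers at most $\delta/\Lambda$ for an
item, so the items \emph{available} to it are
\[
U_\delta=\{j:p_j+\epsilon\le\delta/\Lambda\}.
\]
The set $U_\delta$ only shrinks. Apply Lemma~\ref{lem:containers} to $v/\delta$ for
$t=1,\dots,\lceil v(\Omega)/\delta\rceil$. List the members of all these families, with repetitions, and give
each $C\in\mathcal C_t$ the weight $\lambda_C=2^{-t}/|\mathcal C_t|$. Thus $\sum_C\lambda_C\le1$.

The process is divided into \emph{epochs}. An epoch has a vector $x$, a family $\mathcal F$ and a tuple
$z\in\mathcal F$. We call the positions of $z$ \emph{slots}. When an epoch is closed, its slots keep their
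items forever. Let $N_\delta(Q)$ be the number of slots, over all epochs of level $\delta$ so far, whose item
is in $Q$. At the start of every round the process does the following.
\begin{enumerate}
\item If the open epoch has $x(U_\delta)<|x|/2$, close it.
\item If no epoch is open and $r_\delta(U_\delta)\ge1$, open a new one, say the $k$th. Let $x=x^{U_\delta}$,
defined with respect to the $\delta$-secure sets. Obtain $\mathcal F$ from Lemma~\ref{lem:replace} with the
weights
\[
a_C=\lambda_C\,2^{N_\delta(C)}\,e^{-8k\,r_\delta(C)},
\]
where $N_\delta$ counts the slots of the $k-1$ closed epochs. Choose $z\in\mathcal F$.
\item If an epoch is open, go through its slots one at a time. If the item in a slot is neither held by
the bidder nor in $U_\delta$, replace it by an item of $U_\delta$, keeping $z\in\mathcal F$.
\end{enumerate}
All choices are made by fixed rules. The bidder then bids for every item that she does not hold and that
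is in a slot of an open epoch, at any level.

Step 2 is possible because $|x|\ge\frac12$ by Lemma~\ref{lem:spread}(i). Step 3 is possible by
Lemma~\ref{lem:replace}(ii). An item in a slot of level $\delta$ belongs to a $\delta$-secure set, so its
value is at least $\delta$. In particular, only the finitely many levels between $\Lambda\epsilon$ and
$v(\Omega)$ ever open an epoch. By Lemma~\ref{lem:spread}(ii), each level has at most $9L^2$ epochs. Each
epoch has at most $m$ slots.

\subsection{A Rationality Guarantee}

\begin{lemma}\label{lem:slots}
At all times, every $Q\subseteq\Omega$ satisfies $\sum_\delta\delta N_\delta(Q)\le\frac\Lambda2\,v(Q)$.
\end{lemma}
\begin{proof}
Fix a level $\delta$. We claim that, whenever exactly $k$ epochs have been opened,
\begin{equation}\label{eq:potential}
\sum_C\lambda_C\,2^{N_\delta(C)}\,e^{-8k\,r_\delta(C)}\ \le\ 1 .
\end{equation}
This holds for $k=0$. For $k\ge1$ the left-hand side equals $\sum_Ca_C2^{n_z(C)}$, where $a_C$ and $z$ belong
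to the $k$th epoch. By Lemma~\ref{lem:replace}(i), and since $x(C)\le r_\delta(C)$, it is at most
$\sum_Ca_Ce^{8r_\delta(C)}$. This is the left-hand side of~\eqref{eq:potential} just before the $k$th epoch was
opened. The claim follows by induction.

Now suppose that $\delta\le v(Q)$, and let $t=\lceil v(Q)/\delta\rceil\le2v(Q)/\delta$. Choose $C\in\mathcal C_t$
containing $Q$. Its term in~\eqref{eq:potential} is at most $1$, so
\begin{eqnarray*}
N_\delta(Q)\ \le\ N_\delta(C)&\le&t+\log_2|\mathcal C_t|+\frac8{\ln2}\cdot9L^2\cdot r_\delta(C)\\
&\le&(1+99+935)\,\gamma L^3t .
\end{eqnarray*}
Here the last inequality is from Lemma~\ref{lem:containers}. Thus $\delta N_\delta(Q)\le2100\gamma L^3v(Q)$.

We use this bound for the levels with $v(Q)/m<\delta\le v(Q)$, of which there are at most $L$. A level
$\delta>v(Q)$ has $N_\delta(Q)=0$. The levels $\delta\le v(Q)/m$ have at most $9L^2m$ slots each, so together they
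contribute at most $18L^2v(Q)$. The total is at most $2118\gamma L^4v(Q)$. \qed
\end{proof}

\begin{lemma}\label{lem:secure}
In every round, every subset $Q$ of the items that the bidder holds or bids for costs at most $v(Q)/2$. In
particular, the strategy is secure.
\end{lemma}
\begin{proof}
Suppose she bids for $j$. Then $j$ is in a slot of an open epoch at some level $\delta$. By Step 3 we have
$j\in U_\delta$, so her offer is at most $\delta/\Lambda$. If she wins $j$, then neither its price nor that slot
changes for as long as she holds $j$. So every item of $Q$ is in a slot of some level $\delta$ and costs at most
$\delta/\Lambda$. Hence $Q$ costs at most $\sum_\delta\delta N_\delta(Q)/\Lambda$, and Lemma~\ref{lem:slots} applies. \qed
\end{proof}

\subsection{A Welfare Guarantee}

\begin{lemma}\label{lem:competitive}
The strategy is $4\Lambda$-competitive.
\end{lemma}
\begin{proof}
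In the final round the bidder makes no bid. So her final set $S$ contains the item of every slot of every
open epoch. If $r_\delta(U_\delta)\ge1$ then level $\delta$ has an open epoch. This epoch has at least
$r_\delta(U_\delta)/2$ slots, by Lemma~\ref{lem:spread}(i) and because $U_\delta$ only shrinks. Therefore
\begin{equation}\label{eq:available}
\sum_\delta\delta\,r_\delta(U_\delta)\ \le\ 2\sum_\delta\delta N_\delta(S)\ \le\ \Lambda\,v(S)\ \le\ 2\Lambda\big(v(S)-p(S)\big).
\end{equation}
The last two inequalities are Lemmas~\ref{lem:slots} and~\ref{lem:secure}. Now take any set $T$. We have
\begin{eqnarray*}
v(T)&\le&2\sum_\delta\delta\,r_\delta(T)\\
&\le&2\sum_\delta\delta\,r_\delta(U_\delta)+2\sum_\delta\delta\,|T\setminus U_\delta|\\
&\le&4\Lambda\big(v(S)-p(S)\big)+4\Lambda\big(p(T)+\epsilon|T|\big).
\end{eqnarray*}
The first inequality is Lemma~\ref{lem:levels}. The third uses~\eqref{eq:available}, together with the fact
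that $j\notin U_\delta$ only for levels $\delta<\Lambda(p_j+\epsilon)$, whose sum is at most
$2\Lambda(p_j+\epsilon)$. Dividing by $4\Lambda$ gives~\eqref{eq:comp}. \qed
\end{proof}

A secure bidder never offers more than $v(j)$ for item $j$. So the auction terminates when all bidders are
secure. Lemmas~\ref{lem:welfare}, \ref{lem:secure} and~\ref{lem:competitive} now give Theorem~\ref{thm:upper}.

\section{Tightness of the Guarantees}\label{sec:tight}

\subsection{The Correlation Gap is Necessary}

We prove Theorem~\ref{thm:lower}. Each rival will drop out at a random price, chosen so that a bidder who
drives up the price of an item must expect to pay a share of that price.

Since $\kappa<\gamma(v)/(3L)$, there is an $x$ with $v^+(x)>3L\kappa V$, where $V=\E\, v(R(x))$. By
subadditivity, an item with $v(j)=0$ adds nothing to any set, so we may assume that $x_j=0$ for such
items. Put
\[
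\eta=\frac{v^+(x)}{2L\kappa}-\frac V{2L}-V\ >\ 0 .
\]
Let $\epsilon<\eta/(5m)$, and let $\epsilon<2^{-L}v(j)$ whenever $v(j)>0$.

For each item $j$ there is one rival, who wants only $j$ and has value $q_j$ for it. He bids whenever he
does not hold $j$ and $p_j+\epsilon\le q_j$. The values are independent. With probability $1-x_j$ the rival is
\emph{strong}, and $q_j=v(j)$. Otherwise he is \emph{weak}, and $q_j=2^{-l}v(j)$ with $l$ uniform in
$\{1,\dots,L\}$. Let $R$ be the set of items with weak rivals, so that $\E\, v(R)=V$.

Fix any strategy for our bidder. The auction terminates, with final set $S$ and final prices $p$. We always
have $p_j\le q_j+\epsilon$, and $j\in S$ implies $p_j>q_j-\epsilon$. Let $Y_j=p_j$ if $j\in S\cap R$, and let
$Y_j=0$ otherwise. An item won against a strong rival costs at least $v(j)-\epsilon$. So, by subadditivity,
\begin{equation}\label{eq:utility}
v(S)-p(S)\ \le\ v(R)-\sum_jY_j+\epsilon m .
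\end{equation}

\begin{claim}
Every item $j$ satisfies $x_j\,\E\, p_j\le2L\,\E\, Y_j+2^{-L}x_jv(j)+3\epsilon$.
\end{claim}
\begin{proof}
We may assume that $v(j)>0$. Condition on the values of the other rivals and on the random choices used to
break ties. Let $P$ be the final price of $j$ when its rival is strong. Compare this run with the run in
which he has a weak value $q$. Either the two runs are identical, or there is a first round in which the
strong rival bids and the weak rival does not. In that round the price of $j$ is positive, because
$q>\epsilon$. So our bidder holds $j$, and against the weak rival she keeps it at that price.

In both cases the final price is at most $P$. Moreover, if $q<P$ then she wins $j$ in both cases, since the
weak rival never offers more than $q$.

If $P\le2^{-L}v(j)$, the conditional form of the claim is immediate. Otherwise, let $q$ be the largest weak
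value below $P$. Then $2q\ge\min\{P,v(j)\}\ge P-\epsilon$. This value has probability $x_j/L$, and when it
occurs $Y_j>q-\epsilon\ge(P-3\epsilon)/2$. So the conditional expectation of $2LY_j$ is at least
$x_j(P-3\epsilon)$. Removing the conditioning proves the claim. \qed
\end{proof}

Let $T$ be a random set that is independent of the run. With probability $1/(2L)$ it is drawn from a
distribution attaining $v^+(x)$, and otherwise it is empty. We have $x_jv(j)\le V$ for each $j$, and
$2^L\ge m$. So the claim gives
\[
\E\, p(T)\ \le\ \frac1{2L}\sum_jx_j\,\E\, p_j\ \le\ \sum_j\E\, Y_j+\frac V{2L}+2\epsilon m .
\]
Combining this with~\eqref{eq:utility}, we obtain
\begin{equation}\label{eq:regret}
\E\Big[\Big(\frac{v(T)}\kappa-p(T)\Big)-\big(v(S)-p(S)\big)\Big]\ \ge\ \eta-3\epsilon m\ >\ \epsilon m .
\end{equation}
Thus~\eqref{eq:comp} fails, which proves (i). The same argument applies to a randomized strategy, after
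conditioning on its coins. So randomization cannot achieve~\eqref{eq:comp} even in expectation.

For (ii), fix a run and a set $T$ for which the quantity inside the expectation in~\eqref{eq:regret} is at
least $\eta-3\epsilon m$. For each $j\notin S$, lower $q_j$ to $p_j$. This does not change the run, because
that rival never offered more than $p_j$. We now have $q_j\ge p_j-\epsilon$ for all $j$. The welfare of the
run is
\begin{eqnarray*}
v(S)+p(\Omega\setminus S)&\le&\frac{v(T)}\kappa+p(\Omega\setminus T)-\eta+3\epsilon m\\
&<&\frac{v(T)}\kappa+q(\Omega\setminus T)-\epsilon m .
\end{eqnarray*}
So~\eqref{eq:welfare} fails for the allocation that gives $T$ to our bidder and every other item to its
rival. This completes the proof of Theorem~\ref{thm:lower}.

\subsection{A Dependence on the Number of Items is Necessary}

\begin{proposition}
For infinitely many $m$, there is a subadditive valuation with $\gamma(v)\le8$ and
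$\kappa(v)=\Omega(\sqrt{\log m/\log\log m})$.
\end{proposition}
\begin{proof}
Let $h>4$ and $A=8h$, and put $s_k=A^{h-k+1}$. Take a rooted tree of height $h$ in which every node of depth
$k-1$ has $s_k$ children. The items are the nodes other than the root, so $\log m=\Theta(h^2\log h)$. Call a
set \emph{feasible} if none of its nodes is an ancestor of another and, for each $k$, it has at most $s_k$
nodes of depth $k$. Let $v(S)$ be the largest size of a feasible subset of $S$. This valuation is subadditive.

Given $x$, there is a convex combination $y\le x$ of feasible sets with $|y|=v^+(x)$. Sample $R(y/4)$. Discard
a node of depth $k$ if one of its ancestors was sampled, or if at least $s_k$ other nodes of depth $k$ were
sampled. By Markov's inequality, each of these events has probability at most $1/4$, and both are independent
of whether the node itself was sampled. What remains is feasible, so $\E\, v(R(x))\ge|y|/8$. Thus
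$\gamma(v)\le8$.

We show that $\kappa(v)\ge h/4$. Suppose there is a $\kappa$-competitive strategy with $\kappa<h/4$. Put
$\delta=1/(4\kappa)$ and take $\epsilon\le\delta/3$. The rivals first push every item to $\delta$. Let $u_0$ be
the root. At the start of stage $k$, the bidder holds a path $u_1,\dots,u_{k-1}$ descending from the root. The
rivals push every item above $v(\Omega)$, except for this path and the descendants of $u_{k-1}$. They then wait
for a round in which she will not bid.

The auction could end in that round, so~\eqref{eq:comp} holds for her current set $S$. In particular, $S$
contains no item priced above $v(\Omega)$. The children of $u_{k-1}$ cost at most $\delta+2\epsilon$ each. Taking
them as $T$ gives
\[
v(S)\ \ge\ \frac{s_k}{2\kappa}\ >\ \frac{2s_k}A\ \ge\ 1+\sum_{l>k}s_l .
\]
The right-hand side bounds the value of the path together with all nodes of depth greater than $k$. So $S$
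contains a child $u_k$ of $u_{k-1}$. The rivals know her strategy, and they begin stage $k+1$ in this very
round. After $h$ stages she holds a path of value $1$ and price at least $h\delta>1$. This contradicts
Lemma~\ref{lem:necessary}. \qed
\end{proof}

\section{Valuations with Complementarities}\label{sec:general}

It remains to prove Theorem~\ref{thm:general}. Let $w(S)$ be the minimum of $\sum_kv(S_k)$ over all partitions
of $S$ into sets $S_k$. This is the largest subadditive valuation below $v$. So $\beta(v)$ is the maximum of
$\rho(T)=v(T)/w(T)$ over the sets with $v(T)>0$.

For (i), we have $w\le v\le\beta w$. Directly from~\eqref{eq:comp}, a strategy that is $\kappa'$-competitive for
$w$ is $\beta\kappa'$-competitive for $v$. Thus $\kappa(v)\le\beta\kappa(w)$. Since $v/\beta\le w\le v$, and the
exposure ratio is invariant under scaling, we also have $\kappa(w)\le\beta\kappa(v)$. Similarly, $\gamma(v)$ and
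$\gamma(w)$ are within a factor $\beta$ of each other. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}
to $w$.

For (ii), we show that a set with strong complementarities must contain a much smaller set whose
complementarities are nearly as strong.

\begin{lemma}\label{lem:descent}
Let $c>3\kappa(v)$. Every set $T$ with $v(T)>0$ has $w(T)>0$, and it has a subset $S$ with
\[
v(S)>0,\qquad\rho(S)\ge\rho(T)/c\qquad\text{and}\qquad|S|\le c\,|T|/\rho(T).
\]
\end{lemma}
\begin{proof}
Put $\delta=v(T)/(c|T|)$ and $\epsilon=\delta/3$, and let the bidder use a $(c/3)$-competitive strategy. The
rivals push the items of $T$ to $\delta$, push all other items above $v(\Omega)$, and then stop. The final prices
on $T$ lie between $\delta$ and $\delta+2\epsilon$. By~\eqref{eq:comp}, her final set $S$ is contained in $T$ and
satisfies
\[
v(S)\ \ge\ 3v(T)/c-2\delta|T|\ =\ v(T)/c .
\]
Applying Lemma~\ref{lem:necessary} to the parts of an optimal partition of $S$ gives
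\[
0\ <\ \delta|S|\ \le\ p(S)\ \le\ w(S)\ \le\ w(T).
\]
The lemma follows from these two displays. \qed
\end{proof}

In particular, $\beta$ is finite. Choose $T_0$ with $\rho(T_0)=\beta$, and let $k=\lfloor\log_c\beta\rfloor$.
Applying Lemma~\ref{lem:descent} repeatedly gives non-empty sets $T_0\supseteq\dots\supseteq T_k$ with
$\rho(T_l)\ge c^{k-l}$ and $|T_{l+1}|\le c^{-(k-l-1)}|T_l|$. Hence $c^{k(k-1)/2}\le m$, and so
$k\le1+\sqrt{2\ln m/\ln c}$. It follows that
\[
\beta\ <\ c^{k+1}\ \le\ c^2\exp\big(\sqrt{2\ln m\cdot\ln c}\big).
\]
Letting $c$ decrease to $3\kappa(v)$ proves (ii). Finally, if $\kappa=m^{o(1)}$ then (ii) gives $\beta=m^{o(1)}$,
and then (i) gives $\gamma=m^{o(1)}$. The converse is immediate from (i). This proves
Theorem~\ref{thm:general}.

So polynomial exposure has just two possible causes: strong complementarities and a large correlation gap.
Turning this into advice for bidders would take more work. The strategy of Section~\ref{sec:upper} uses objects
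of exponential size. It also lets the number of items that a bidder holds or bids for increase over time, which
the activity rules of practical auctions may forbid. We leave open whether the same guarantee can be obtained
efficiently, or under such rules, and what the right power of $\log m$ is.

\end{document}
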